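# Interactive Inference of Multiway Joins of Bounded Width

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the inference of an equijoin over many relations from a user who is shown only rows of her own database. The usual answer, the most specific predicate consistent with her examples, is of little use here: accidental equalities can make it intractable even when her query is acyclic. We show that a few questions repair this. We assume that the goal query has generalized hypertree width at most a fixed $k$, and that the user, shown a partial tuple, truthfully either completes it to a result tuple or refuses it. For $m$ relations with $n$ attributes in total, our polynomial-time strategy needs at most $n-1$ completions and $m^{k+1}$ refusals, whatever the number of rows. It returns an acyclic join, over tables extended with key columns, that produces every tuple implied by the examples and no tuple outside the goal result. The approach also handles projection, provided that examples and completions include the rows that are projected away. Finally, we justify both the output format and the questions. Returning a bounded-width predicate over the original tables is NP-hard. With random examples and labels on complete tuples only, an output of our form may need exponentially many labels or rows.

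## 1. INTRODUCTION

Users who cannot write a join can often recognize its results. Bonifati, Ciucanu, and Staworko [5] turned this observation into an interactive scenario for two relations. The user labels tuples of the Cartesian product, and the system returns the most specific predicate consistent with her labels. This predicate may contain equalities that she never intended, which is harmless if it has the same result on her database. They showed that adding projection makes consistency checking NP-complete, and left join paths and further operators as future work.

With many relations, the unintended equalities are no longer harmless. Consider a user who assembles travel packages from the tables of Figure 1.

| *Flight* | *To* | *Airline* |
|---|---|---|
| $f$ | Lille | AF |

| *Hotel* | *City* | *Chain* |
|---|---|---|
| $h_1$ | Lille | Accor |
| $h_2$ | Lille | Hilton |

| *Car* | *Partner* | *Desk* |
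|---|---|---|
| $c_1$ | AF | Accor |
| $c_2$ | AF | Hilton |

Figure 1: Instances of *Flight*, *Hotel*, and *Car*.

She has in mind the acyclic join $To=City \wedge Airline=Partner$, and she offers $(f,h_1,c_1)$ as an example. This tuple also satisfies $Chain=Desk$, so the most specific predicate is cyclic. Over dozens of tables, such coincidences can turn an easy query into one whose evaluation is NP-hard. The system then holds a predicate that it cannot run, and the Cartesian product is too large to scan for informative tuples.

The system can, however, notice that $h_1$ and $c_2$ each occur in a known package but never together, and ask whether they can be combined. If the user completes the pair with $f$, an accidental equality disappears. If she refuses, the system learns that the two tables really depend on each other. We show that few questions of this kind always suffice when the goal has bounded width.

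Let $m$ be the number of relations and $n$ the total number of attributes. Neither is bounded, nor are the arities. Our *main contributions* are the following:

- For equijoins of generalized hypertree width at most $k$, we give a deterministic strategy that runs in polynomial time for fixed $k$. A truthful user completes at most $n-1$ partial tuples and refuses at most $m^{k+1}$, and each refused tuple has at most $k+2$ rows. The output is an acyclic join over tables extended with key columns. Its result contains all tuples implied by the examples and is contained in the goal result (Theorem 4.5).
- Under the same assumptions, $O((n+\log(1/\delta))/\varepsilon)$ examples from any distribution yield, with probability $1-\delta$, an output covering all but $\varepsilon$ of that distribution. This extends to arbitrary projections if the user supplies the projected-away rows (Section 5).
- Without any interaction, a join can be rewritten in this form in polynomial time whenever some unknown sub-predicate of bounded width has the same result on the given database (Corollary 5.1).
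- Finding a bounded-width predicate over the original tables is NP-hard, even for acyclic goals (Theorem 6.1). With random examples and labels on complete tuples only, an output of our form needs $2^{\Omega(m^{1/3})}$ labels or rows on some instances (Theorem 6.3).

Section 2 fixes notation. Section 3 describes the scenario and our tools, and Section 4 presents the strategy. Section 5 draws consequences, Section 6 proves the lower bounds, and Section 7 concludes.

### Related work

The journal version [6] of [5] admits any number of relations, but its strategies range over the tuples of the Cartesian product. Deutch and Gilad [10] infer queries from examples with provenance, and observe accidental joins in their experiments. Conjunctive queries are efficiently learnable when the learner may also construct databases and ask about them [16, 17]. We use only existing rows. Constraint acquisition [4] asks whether a partial assignment violates a constraint within its scope, whereas we ask whether it can be completed. Generalizing from positive examples by the most specific conjunction goes back to Valiant [18].

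The closest structural results recover a decomposition from data. Dechter and Pearl [9] identify tree-structured relations. Kenig et al. [13] mine acyclic schemes of an explicit relation, and Narasimhan and Bilmes [14] learn distributions of bounded treewidth by independence tests. In our setting the goal result may be exponentially large, and the examples may reveal none of its structure. Semantic acyclicity [3] concerns equivalence on all databases that satisfy some constraints, while we need it on a single database.

Several of our tools are known. The local test of Section 3.4 adapts Chen and Dalmau [8]. Lemma 3.1 collects standard properties of multivalued dependencies [11]. The recursion of Section 4.2 follows the balanced-separator argument of Adler, Gottlob, and Grohe [1]. Our output is a factorized representation in the spirit of Olteanu and Závodný [15], and Lemma 6.2 is a rectangle argument as in [7]. What is new is the interaction: it makes the inferred result decomposable, after a number of questions independent of the data, without ever finding a decomposition of the goal.

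## 2. PRELIMINARIES

An *instance* $I$ consists of relations $R_1,\dots,R_m$ with disjoint nonempty sets of attributes. There are $n$ attributes in total, and each relation has at most $N$ *rows*. A self-join is modeled by listing a table several times. We identify relations with their indices in $[m]$, and call the elements of $D=R_1\times\dots\times R_m$ *tuples*.

A *predicate* $\theta$ is a set of unordered pairs of distinct attributes. Its *result* is
$$J(\theta)=\{t\in D \mid t[A]=t[B] \text{ for all } \{A,B\}\in\theta\}.$$
The *variables* of $\theta$ are the classes of the equivalence relation that it generates on the attributes. The predicate is *closed* if it contains every pair within each class. For $\Gamma\subseteq[m]$, we write $var(\Gamma)$ for the set of variables that contain an attribute of a relation in $\Gamma$.

As in [5], the *most specific predicate* $T(S)$ of a set $S\subseteq D$ consists of all pairs that are equal in every tuple of $S$. It is closed. If $S\subseteq J(\theta)$, then $\theta\subseteq T(S)$, and hence $J(T(S))\subseteq J(\theta)$. The tuples of $J(T(S))$ are thus those *implied* by $S$. Adding to $S$ a tuple outside $J(T(S))$ splits a variable of $T(S)$, so *this can happen at most $n-1$ times*.

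A *partial tuple* $z$ chooses one row of $R_i$ for each $i$ in a set $dom(z)\subseteq[m]$. Its restriction to $\Lambda$ is $z_\Lambda$. We say that $z$ *extends into* $J\subseteq D$ if it is a restriction of a tuple of $J$.

A *decomposition* of $\theta$ is a tree whose nodes $u$ carry a set $\chi(u)$ of variables and a set $\lambda(u)\subseteq[m]$, such that:

1. every relation $i$ has a *home* node $u$ with $var(i)\subseteq\chi(u)$;
2. the nodes containing any given variable form a connected subtree;
3. $\chi(u)\subseteq var(\lambda(u))$ for every $u$.

The *width* of $\theta$ is the least $k\ge1$ such that some decomposition has $|\lambda(u)|\le k$ at all nodes. This is the generalized hypertree width [12, 1]. The predicates of width 1 are the acyclic ones.

## 3. INFERENCE OF MULTIWAY EQUIJOINS

### 3.1 Interactive scenario

The user has a goal $\theta^G$ of width at most $k$, and provides a set $S\subseteq J(\theta^G)$ of *examples*, possibly empty. A *question* is a partial tuple $z$. If $z$ extends into $J(\theta^G)$, she *completes* it to a tuple of $J(\theta^G)$ of her choice. Otherwise she *refuses* it.

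When $dom(z)=[m]$, this is the labeling of [5]. When $z$ is a single row, it is a semijoin label, with a witness if the label is positive. Our questions are therefore stronger than those of [5]. Section 6.2 shows that some strengthening is necessary for the output that we define next.

### 3.2 Acyclic rewritings

An *acyclic rewriting* of $J\subseteq D$ consists of a rooted tree on $[m]$ and a table $R'_i$ for each $i$. The table $R'_i$ has the attributes of $R_i$, a new *key* attribute $K_i$, and the attribute $K_j$ for each child $j$ of $i$. We require that dropping the keys maps the natural join of $R'_1,\dots,R'_m$ bijectively onto $J$.

This join is acyclic. Hence, by the standard passes over its tree [19, 15], we can count $J$ and sample from it uniformly in polynomial time, and enumerate it with polynomial delay.

### 3.3 Isolated sets of relations

For $s,t\in D$ and $C\subseteq[m]$, let $s\langle C\rangle t$ be the tuple that has the rows of $s$ on $C$ and the rows of $t$ elsewhere. For disjoint $\Lambda,C\subseteq[m]$, we say that $\Lambda$ *isolates* $C$ in $J$ if
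$$s,t\in J \ \text{ and } \ s_\Lambda=t_\Lambda \quad\text{imply}\quad s\langle C\rangle t\in J.$$

**Lemma 3.1** *Suppose that $\Lambda$ isolates $C$ in $J$.*

1. *For every $X\subseteq[m]$, the set $\Lambda\cup X$ isolates $C\setminus X$.*
2. *If $\Gamma$ isolates $E$, then $\Gamma\cup(\Lambda\cap E)$ isolates $C\cap E$.*
3. *For every $t\in J$, the set $\{s_C\mid s\in J,\ s_\Lambda=t_\Lambda\}$ equals $\{s_C\mid s\in D,\ s\langle C\rangle t\in J\}$. In particular, it is the same for all $\Lambda$ that isolate $C$.*

*Proof.* (1) If $s$ and $t$ agree on $\Lambda\cup X$, then $s\langle C\setminus X\rangle t=s\langle C\rangle t$.

(2) Let $s,t\in J$ agree on $\Gamma\cup(\Lambda\cap E)$. Then $s'=s\langle E\rangle t$ belongs to $J$ and agrees with $t$ on all of $\Lambda$. Hence $s'\langle C\rangle t\in J$, and this tuple is $s\langle C\cap E\rangle t$.

(3) One inclusion is the definition. The other holds because $s\langle C\rangle t$ agrees with $t$ on $\Lambda$. □

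The structure of a predicate yields isolated sets. Given $\theta$ and $\Gamma$, link two relations outside $\Gamma$ if they share a variable outside $var(\Gamma)$. The connected components of this graph are the *$\Gamma$-components* of $\theta$.

**Lemma 3.2**

1. *Every $\Gamma$-component of $\theta$ is isolated by $\Gamma$ in $J(\theta)$.*
2. *If $\theta$ has width at most $k$ and $|\Lambda|\le 2k+1$, then there is a set $\Gamma$ with $|\Gamma|\le k$ such that every $\Gamma$-component contains at most $k$ members of $\Lambda$.*

*Proof.* (1) Let $E$ be a $\Gamma$-component, and let $s,t\in J(\theta)$ agree on $\Gamma$. They give the same value to each variable of $var(\Gamma)$. Every other variable occurs only inside $E$ or only outside $E$. Thus $s\langle E\rangle t$ gives each variable a single value.

(2) Fix a decomposition of width at most $k$ and a home for each relation. Take a node $u$ such that each subtree left by removing $u$ contains the homes of at most $|\Lambda|/2$ members of $\Lambda$, and hence of at most $k$. Let $\Gamma=\lambda(u)$. Two linked relations share a variable outside $\chi(u)$, so their homes lie in the same subtree. A $\Gamma$-component is therefore a single relation, or has all its homes in one subtree. □

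### 3.4 Extending partial tuples

Let $U$ be a closed predicate containing $\theta^G$. Deciding whether a partial tuple $z$ extends into $J(U)$ is NP-hard in general, so we use the following local test.

Start with all partial tuples $y$ that have at most $2k$ rows, agree with $z$ where both are defined, and satisfy the equalities of $U$ among their own attributes. Repeatedly delete $y$ in either of two cases:

- a restriction of $y$ has been deleted;
- $y$ has fewer than $2k$ rows and, for some $i\notin dom(y)$, no remaining partial tuple extends $y$ by a row of $R_i$.

We say that $z$ *passes* if the remaining family $\mathcal F$ is nonempty. The test takes time $|I|^{O(k)}$.

**Lemma 3.3** *If $z$ extends into $J(U)$, then $z$ passes. If $z$ passes, then $z$ extends into $J(\theta^G)$. A tuple of $D$ that passes belongs to $J(U)$.*

*Proof.* If $t\in J(U)$ extends $z$, then no restriction of $t$ with at most $2k$ rows is ever deleted. This proves the first claim.

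Now suppose that $z$ passes. The family $\mathcal F$ is closed under restriction, and each of its members can be extended within $\mathcal F$ to any larger domain of size at most $2k$.

Root a decomposition of $\theta^G$ of width at most $k$. We choose, top-down, a member $y_u\in\mathcal F$ with domain $\lambda(u)$ for each node $u$. The choice at the root is arbitrary. For a child $u$ of $p$, we extend $y_p$ to $\lambda(p)\cup\lambda(u)$ and restrict it to $\lambda(u)$.

Since $U$ is closed and contains $\theta^G$, a member of $\mathcal F$ gives a single value to each variable of $\theta^G$ that occurs in it. So $y_u$ gives a value to every variable of $\chi(u)$, and adjacent nodes agree on their common variables. By connectedness, each variable receives one value overall.

For a relation $i$ with home $u$, extend $y_u$ to $\lambda(u)\cup\{i\}$, which has size at most $k+1\le2k$. Let $t_i$ be the row obtained for $R_i$. Every attribute of $t_i$ carries the value of its variable, so $t=(t_1,\dots,t_m)\in J(\theta^G)$. Moreover, $t$ extends $z$, because all members of $\mathcal F$ agree with $z$.

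Finally, if $z\in D$ passes, then all its restrictions to at most two rows are in $\mathcal F$. Every equality of $U$ involves at most two relations, so $z\in J(U)$. □

A *dead end* is a partial tuple that extends into $J(\theta^G)$ but not into $J(U)$.

**Lemma 3.4** *There is a procedure $\mathrm{Extend}(U,z)$, running in time $|I|^{O(k)}$, that returns a tuple of $J(U)$ extending $z$, correctly reports that none exists, or returns a dead end.*

*Proof.* If $z$ does not pass, report that no extension exists. Otherwise, as long as some $i$ is outside $dom(z)$, add to $z$ a row of $R_i$ such that the result passes. If we reach a tuple of $D$, it belongs to $J(U)$. If no row of $R_i$ can be added, then the current partial tuple does not extend into $J(U)$. Since it passes, it is a dead end. □

## 4. THE STRATEGY

### 4.1 Inference algorithm

Let $U=T(S)$ for the current set $S$ of examples. For every $\Gamma\subseteq[m]$ with $|\Gamma|\le k$, the algorithm keeps a partition $P_\Gamma$ of $[m]\setminus\Gamma$. It records which relations are known to depend on each other once the rows of $\Gamma$ are fixed.

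A *conflict* is a quadruple $(\Gamma,i,j,z)$, where $|\Gamma|\le k$, the relations $i\ne j$ are outside $\Gamma$, and $z$ has domain $\Gamma\cup\{i,j\}$. We require that $z_{\Gamma\cup\{i\}}$ and $z_{\Gamma\cup\{j\}}$ extend into $J(U)$, while $z$ does not. The conflict is *open* if $i$ and $j$ lie in different blocks of $P_\Gamma$. In Figure 1, the pair $(h_1,c_2)$ gives a conflict with $\Gamma=\varnothing$.

**Algorithm 1** Inference of a join of width at most $k$.

**Input:** an instance and a set $S$ of examples
**Output:** an acyclic rewriting

1. **let** each $P_\Gamma$ be the partition into singletons
2. **let** $U=T(S)$
3. run $\mathrm{Extend}(U,z)$ for every $z$ with at most $3k+1$ rows
4. **if** some call returns a dead end, **then** ask about it, add the completion to $S$, and **go to** 2
5. **if** there is an open conflict $(\Gamma,i,j,z)$, **then** ask about $z$:
   - if the user completes $z$, add the completion to $S$ and **go to** 2
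   - if she refuses, merge the blocks of $i$ and $j$ in $P_\Gamma$ and **go to** 2
6. **return** the rewriting of $J(U)$ built in Section 4.2

At line 5, we know exactly which partial tuples with at most $3k+1$ rows extend into $J(U)$, and we hold an extension of each. Since $k+2\le3k+1$, open conflicts can be found by inspection.

**Lemma 4.1** *At all times, each block of $P_\Gamma$ is contained in a $\Gamma$-component of $\theta^G$. There are at most $n-1$ completions and at most $m^{k+1}$ refusals.*

*Proof.* A dead end is never refused. Consider a conflict $(\Gamma,i,j,z)$ in which $i$ and $j$ lie in different $\Gamma$-components, and let $E$ be the component of $i$. Take $s,t\in J(U)\subseteq J(\theta^G)$ extending $z_{\Gamma\cup\{i\}}$ and $z_{\Gamma\cup\{j\}}$, respectively. By Lemma 3.2(1), $s\langle E\rangle t\in J(\theta^G)$. This tuple extends $z$, so the user does not refuse. Hence every merge stays within a component.

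No question extends into the current $J(U)$. Every completion is therefore outside $J(T(S))$, which can happen at most $n-1$ times. Every refusal merges two blocks, and the partitions are never reset. The number of refusals is thus at most
$$\sum_{r\le k}\binom mr(m-r)=m\sum_{r\le k}\binom{m-1}{r}\le m^{k+1}. \qquad\square$$

**Lemma 4.2** *At line 6, every block of $P_\Gamma$ is isolated by $\Gamma$ in $J(U)$.*

*Proof.* Let $E$ be a block, let $s,t\in J(U)$ agree on $\Gamma$, and let $x=s\langle E\rangle t$. Each equality of $U$ involves at most two relations. It therefore suffices to show that any two rows of $x$ occur together in a tuple of $J(U)$.

Two rows within $E\cup\Gamma$ occur in $s$, and two rows outside $E$ occur in $t$. In the remaining case, $i\in E$ and $j\notin E\cup\Gamma$. Then $x_{\Gamma\cup\{i\}}$ and $x_{\Gamma\cup\{j\}}$ are restrictions of $s$ and $t$. As there is no open conflict, $x_{\Gamma\cup\{i,j\}}$ extends into $J(U)$. □

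### 4.2 Building the rewriting

In this section $J=J(U)$ is the result at line 6, and isolation always refers to $J$. For a rooted tree on $[m]$, let $C_i$ be the set consisting of $i$ and its descendants.

**Lemma 4.3** *In time $|I|^{O(k)}$ we can construct a rooted tree on $[m]$ and sets $\Lambda_i$ of size at most $3k$ such that:*

1. *$\Lambda_i$ isolates $C_i$, for every $i$;*
2. *$\Lambda_i\cup\{i\}$ isolates $C_j$, for every child $j$ of $i$.*

*Proof.* We define a recursive procedure $\mathrm{Build}(C,\Lambda)$, where $C$ is nonempty, $\Lambda$ isolates $C$, and $|\Lambda|\le2k+1$. It returns a tree on $C$ whose root is assigned the set $\Lambda$. The first call is $\mathrm{Build}([m],\varnothing)$.

Find, by trying all candidates, a set $\Gamma$ with $|\Gamma|\le k$ such that every block of $P_\Gamma$ contains at most $k$ members of $\Lambda$. It exists by Lemmas 3.2(2) and 4.1. Let $X=\Gamma\cap C$ if this set is nonempty, and otherwise let $X$ consist of any one element of $C$.

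Arrange $X=\{i_1,\dots,i_r\}$ as a path going down from the root $i_1$, and put
$$\Lambda_{i_p}=\Lambda\cup\{i_1,\dots,i_{p-1}\}.$$
Since $r\le k$, these sets have size at most $3k$. The subtree of $i_p$ will consist of $C\setminus\{i_1,\dots,i_{p-1}\}$, so both conditions hold along the path by Lemma 3.1(1).

For a block $E$ of $P_\Gamma$, put
$$C^E=(C\cap E)\setminus X,\qquad \Lambda^E=\Gamma\cup(\Lambda\cap E)\cup X.$$
The nonempty sets $C^E$ partition $C\setminus X$. For each of them, attach $\mathrm{Build}(C^E,\Lambda^E)$ below $i_r$.

These calls are legal. First, $|\Gamma\cup X|\le k+1$ and $|\Lambda\cap E|\le k$, so $|\Lambda^E|\le2k+1$. Second, $\Gamma$ isolates $E$ by Lemma 4.2. Parts (2) and (1) of Lemma 3.1 then show that $\Lambda^E$ isolates $C^E$.

It remains to check condition 2 at $i_r$. Apply Lemma 3.1(2) with the pairs $(\Lambda,C)$ and $(\Gamma,E)$ exchanged: the set $\Lambda\cup(\Gamma\cap C)$ isolates $C\cap E$. Since $\Gamma\cap C\subseteq X$, part (1) shows that $\Lambda\cup X=\Lambda_{i_r}\cup\{i_r\}$ isolates $C^E$.

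Each call places at least one relation, so there are at most $m$ calls. □

We now define the tables, using partial tuples as key values. Consider a node $i$ and a partial tuple $z$ with domain $\Lambda_i\cup\{i\}$ that extends into $J$. Let $w\in J$ be the extension of $z$ found at line 3. We put into $R'_i$ the row $z_i$, together with
$$K_i=z_{\Lambda_i}\qquad\text{and}\qquad K_j=w_{\Lambda_j}\ \text{ for each child } j \text{ of } i.$$
Each table has at most $N^{3k+1}$ rows.

The set $\Lambda_j$ may contain relations from other branches of the tree, and the rows that $w$ chooses for them need not be those of the tuple being produced. The next proof shows that this does not matter.

**Lemma 4.4** *The tables $R'_i$ form an acyclic rewriting of $J$.*

*Proof.* For a partial tuple $y$ and a set $C$, let $Res(C,y)=\{s_C\mid s\in J,\ s\text{ extends }y\}$. We prove the following claim from the leaves up. If $y$ has domain $\Lambda_i$ and extends into $J$, then the rows with $K_i=y$ in the join of the tables of $C_i$ correspond bijectively to $Res(C_i,y)$.

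Fix a row $v\in R_i$, and let $z$ extend $y$ by $v$. If $z$ does not extend into $J$, then $v$ occurs on neither side. Otherwise $R'_i$ has exactly one row for $z$, built from some $w\in J$.

By condition 2 of Lemma 4.3, we may replace in $w$ the rows on $C_j$ by any element of $Res(C_j,z)$ and stay in $J$. We may do so for each child $j$ in turn. Hence the elements of $Res(C_i,y)$ with row $v$ at $i$ are exactly the combinations of $v$ with one element of $Res(C_j,z)$ for each child $j$.

Both $\Lambda_i\cup\{i\}$ and $\Lambda_j$ isolate $C_j$. Lemma 3.1(3), applied to $w$, gives
$$Res(C_j,z)=Res(C_j,w_{\Lambda_j}).$$
By induction, the subtree of $j$ produces each element of this set exactly once under the key $w_{\Lambda_j}$. This proves the claim.

At the root, $\Lambda_i=\varnothing$ and $C_i=[m]$, so the claim gives the lemma. If $J$ is empty, then so are the tables. □

Every iteration of Algorithm 1 except the last ends with a completion or a refusal, and each takes time $|I|^{O(k)}$. Together with the lemmas above, this gives our main result.

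**Theorem 4.5** *Let the goal $\theta^G$ have width at most $k$, let $S\subseteq J(\theta^G)$, and suppose that the user answers as in Section 3.1. After computing $T(S)$, Algorithm 1 runs in deterministic time $|I|^{O(k)}$. It receives at most $n-1$ completions and at most $m^{k+1}$ refusals, and each refused question has at most $k+2$ rows. It returns an acyclic rewriting, with at most $N^{3k+1}$ rows per table, of a set $J$ such that*
$$J(T(S))\ \subseteq\ J\ \subseteq\ J(\theta^G).$$

For an acyclic goal, the user thus refuses at most $m^2$ questions of at most three rows each. A dead end may show more rows, but it always has a completion.

## 5. CONSEQUENCES

Throughout this section $k$ is fixed, and the goal and the user are as in Theorem 4.5.

### 5.1 Instance-equivalent predicates

The scenario of [5] ends with a predicate that contains the goal and has the same result on the instance. Such a predicate is as tractable as the goal, whatever its own width.

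**Corollary 5.1** *Suppose that a predicate $\eta$ contains some predicate $\theta$ of width at most $k$ with $J(\theta)=J(\eta)$. Given only the instance and $\eta$, we can compute an acyclic rewriting of $J(\eta)$ in polynomial time.*

*Proof.* Run Algorithm 1 with $U$ fixed to the closure of $\eta$, and refuse every question. The analysis uses only that $U$ is closed and contains the goal, which here is $\theta$. No question extends into $J(U)=J(\theta)$, so the refusals are truthful and no dead end occurs. □

### 5.2 Exact inference

**Corollary 5.2** *An acyclic rewriting of exactly $J(\theta^G)$ can be obtained in polynomial time in either of the following ways.*

1. *After each output, the user supplies a missing tuple if there is one. In the whole session, she gives at most $n-1$ completions and missing tuples together, and at most $m^{k+1}$ refusals.*
2. *Without examples or missing tuples, the system asks at most $(mN)^2$ questions of at most two rows each. At most $n-1$ of them are completed.*

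*Proof.* (1) Add the missing tuple to $S$ and resume at line 2. The counts of Lemma 4.1 apply to the whole session.

(2) Go once through the nonempty partial tuples with at most two rows. Ask about each one that violates an equality of the current $T(S)$, and add any completion to $S$. A partial tuple that violates the final $T(S)$ violated all earlier ones, so it was asked, and it was refused. Hence $J(T(S))=J(\theta^G)$, and Corollary 5.1 applies. □

Some dependence on $N$ is unavoidable in the second case. Let $R_1$ have the single row $(0)$. Let $R_2$ have an all-zero row and, for each set $E$ of half of its attributes, a row with zeros on $E$ and fresh values elsewhere. This gives tuples $t_0$ and $t_E$. The acyclic goals $T(\{t_0\})$ and $T(\{t_E\})$ have results $\{t_0\}$ and $\{t_0,t_E\}$. If the user completes with $t_0$ whenever she can, only a question showing the row for $E$ separates them. So $N-1$ questions are needed.

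### 5.3 Random examples

**Corollary 5.3** *Let $\mu$ be any distribution on $J(\theta^G)$, and let $S$ consist of $\lceil(2n+8\ln(1/\delta))/\varepsilon\rceil$ independent draws from $\mu$. With probability at least $1-\delta$, the output $J\subseteq J(\theta^G)$ of Algorithm 1 satisfies $\mu(J)\ge1-\varepsilon$.*

*Proof.* Call a draw *useful* if it is not implied by the earlier ones. At most $n-1$ draws are useful. As long as the implied tuples have mass below $1-\varepsilon$, the next draw is useful with conditional probability above $\varepsilon$.

With $r$ draws, the probability that $\mu(J(T(S)))<1-\varepsilon$ is therefore at most $\Pr[\mathrm{Bin}(r,\varepsilon)<n]$. Since $n\le r\varepsilon/2$, the Chernoff bound shows that this is at most $e^{-r\varepsilon/8}\le\delta$. Finally, $J\supseteq J(T(S))$. □

If $\mu$ is uniform, the rewriting thus gives the size of the goal result within a factor $1-\varepsilon$, and a sampler within total variation distance $\varepsilon$ of uniform.

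### 5.4 Adding projection

Suppose now that the user wants $\Pi_O(J(\theta^G))$ for a known set $O$ of attributes. This includes semijoins, and join paths whose intermediate tables are hidden. We assume that every example comes with a *witness* of her choice, that is, a tuple of $J(\theta^G)$ that projects to it. Questions are answered as before. The NP-completeness result of [5] concerns examples without witnesses and does not apply.

We use a theorem of Arenas et al. [2]. For conjunctive queries of bounded hypertree width, with both query and database as input, there is a fully polynomial randomized approximation scheme for the number of answers, and a polynomial-time almost uniform sampler.

**Corollary 5.4** *Take the number of draws of Corollary 5.3 from any distribution on $\Pi_O(J(\theta^G))$, each with a witness. Within the bounds of Theorem 4.5, we obtain a subset of $\Pi_O(J(\theta^G))$ that has mass at least $1-\varepsilon$ with probability at least $1-\delta$. This subset can be approximately counted and almost uniformly sampled in randomized polynomial time.*

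*Proof.* Run Algorithm 1 on the witnesses and return $\Pi_O(J)$. Call a draw useful if it lies outside $\Pi_O(J(T(S)))$, where $S$ holds the earlier witnesses. Its witness is then outside $J(T(S))$, however it is chosen, so the proof of Corollary 5.3 applies. The set $\Pi_O(J)$ is the answer of an acyclic conjunctive query over the tables $R'_i$, and [2] gives the last claim. □

## 6. INTRACTABILITY OF WEAKER SCENARIOS

### 6.1 Predicates over the original tables

One may hope to return a predicate of small width instead of a rewriting. This is hard even when the goal result is a single known tuple.

**Theorem 6.1** *Fix $w\ge1$. Given an instance and a tuple $t$, it is NP-hard to distinguish the following cases:*

- *some acyclic predicate has result $\{t\}$;*
- *every predicate of width at most $w$ that selects $t$ selects at least $2^m$ tuples.*

*Proof.* Given a 3-CNF formula $\varphi$, we build a graph. Take a set $\Lambda$ of $2w+1$ *branch vertices*. For each pair of them and each clause, join the pair by a new path of three edges, labeled with the negations of the three literals of the clause. Add a *hub* joined to all other vertices by unlabeled edges. A *clash* is a pair of edges with complementary labels.

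Each vertex $u$ is a relation, with an identifier attribute and an attribute $A_{u,e}$ for each incident edge $e$. It has the following rows:

- the row $t_u$, with identifier $u$ and $A_{u,e}=e$;
- for each clash $p$, two rows with identifiers $(u,0)$ and $(u,1)$, in which $A_{u,e}=(p,e)$ for $e\notin p$ and $A_{u,e}=(p,e,u)$ for $e\in p$.

Let $t=(t_u)_u$. The predicates that select $t$ correspond to sets $F$ of edges, where $e=uv$ stands for $A_{u,e}=A_{v,e}$. If $F$ contains neither edge of a clash $p$, then it selects all $2^m$ tuples made of rows for $p$.

Suppose that $\varphi$ has a satisfying assignment. The edges with true labels include an edge of every clash. They include no whole path, so they form a forest. Extend this forest by hub edges to a spanning tree $F$, which is an acyclic predicate. By connectedness, a tuple selected by $F$ is either $t$ or made of rows for a single clash. The latter is excluded by the edge of that clash in $F$. So the result is $\{t\}$.

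Suppose that $\varphi$ is unsatisfiable and that $F$ selects fewer than $2^m$ tuples. Then $F$ meets every clash. For each propositional variable, it therefore contains all edges labeled by one of the two literals. This defines an assignment, which falsifies some clause. All paths of that clause lie in $F$, so $F$ contains a subdivided clique on $\Lambda$.

The $\Gamma$-components of $F$ are the connected components left by deleting the vertices of $\Gamma$. Let $|\Gamma|\le w$, with $a$ branch vertices in $\Gamma$. Any two of the remaining $2w+1-a\ge w+1$ branch vertices are joined by $2w-a$ internally disjoint paths that avoid $\Gamma\cap\Lambda$. The at most $w-a$ other vertices of $\Gamma$ cannot cut all these paths. So one $\Gamma$-component contains more than $w$ members of $\Lambda$. By Lemma 3.2(2), $F$ has width greater than $w$. □

Questions do not help here, because a user whose result is $\{t\}$ can be simulated. Moreover, the proof shows that a predicate of width at most $w$ with this result yields a satisfying assignment.

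### 6.2 Labels on complete tuples

For $q\ge2$ and $d\ge2$, the *grid* has $q^2$ relations $G_{ab}$, called *cells*. Each cell has two attributes $X_{ab},Y_{ab}$ and all rows in $[d]^2$. There are $2q$ *lines*: the horizontal ones $\{X_{ab}\mid b\in[q]\}$ and the vertical ones $\{Y_{ab}\mid a\in[q]\}$.

**Lemma 6.2** *Let an instance consist of the grid and possibly other relations. Suppose that $J$ has an acyclic rewriting with at most $L$ rows per table, and that every tuple of $J$ is constant on each line. Then at most $L\,d^{\,q}$ of the $d^{2q}$ vectors of line values occur in $J$.*

*Proof.* Choose a node $c$ of the tree whose removal leaves components with at most $q^2/2$ cells each. These components and $\{c\}$ are the *parts*. A line is *split* if its cells are not all in one part.

At least $q$ lines are split. This is clear if all horizontal lines, or all vertical lines, are split. Otherwise, all unsplit lines lie in the same part, because every horizontal line shares a cell with every vertical one. That part then contains at most $q/2$ lines of each direction.

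Fix a row of $R'_c$. The tuples produced with this row form a Cartesian product over the parts. A split line has the same value in all of them, since otherwise we could combine two tuples into one that is not constant on the line. Each row of $R'_c$ thus accounts for at most $d^{\,q}$ vectors. □

The predicate that equates the attributes of each line has width at most $q$, as the diagonal cells cover all its variables. With $N=d^2$, its rewritings need $N^{q/2}$ rows in some table. So the exponent of $N$ in Theorem 4.5 must grow linearly with $k$.

We now hide an acyclic goal behind the grid.

**Theorem 6.3** *For every $q\ge2$ there are an instance with $m=q^2+2q^3$ relations of at most four rows, a distribution $\mu$, and a family of acyclic goals that all select the support of $\mu$, with the following property. Suppose that a randomized algorithm knows $\mu$ and asks for the labels of at most $L$ tuples of $D$. Suppose that, for every goal $\theta^G$ of the family, it returns with probability at least $1/2$ an acyclic rewriting, with at most $L$ rows per table, of a set $J\subseteq J(\theta^G)$ with $\mu(J)\ge1/2$. Then $L\ge2^{q-1}$.*

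*Proof.* Take the grid with $d=2$. For each line, add $q^2$ unary relations with rows $1$ and $2$, called its *copies*. Let $J_0$ be the set of the $2^{2q}$ tuples in which each line, together with its copies, is constant. Let $\mu$ be uniform on $J_0$.

A goal equates each copy with one attribute of its line, and contains nothing else. It is a disjoint union of stars centered at the cells, so it is acyclic, and it selects $J_0$. Draw the goal at random, choosing the attribute for each copy uniformly and independently.

A fixed tuple $x\notin J_0$ is selected with probability at most $e^{-q}$. To see this, take a line that, together with its copies, is not constant in $x$. If the attributes of the line agree, then some copy differs from all of them, and $x$ is rejected. Otherwise, each copy is equated with an attribute of a different value with probability at least $1/q$. Then $x$ is selected with probability at most $(1-1/q)^{q^2}\le e^{-q}$.

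Assume that $L<2^{q-1}$. Fix the coins of the algorithm and run it with labels given by membership in $J_0$. Its questions and its output $J$ do not depend on the goal. The real run differs from this one with probability at most $Le^{-q}$.

If the output has at most $L$ rows per table and $\mu(J)\ge1/2$, then $J\not\subseteq J_0$ by Lemma 6.2. Fix a tuple of $J\setminus J_0$. The goal selects it with probability at most $e^{-q}$. The algorithm therefore succeeds with probability at most $(L+1)e^{-q}\le2^{q-1}e^{-q}<1/2$ on average over the goals, which is a contradiction. □

On the same instances, Corollary 5.3 with $\varepsilon=\delta=1/2$ meets the requirement in polynomial time, with $O(n)$ examples, at most $n-1$ completions, and at most $m^2$ refusals.

## 7. CONCLUSIONS AND FUTURE WORK

We have shown that equijoins of bounded width over arbitrarily many relations can be inferred in polynomial time, in a form that can be evaluated efficiently. The user must be able to complete or refuse partial tuples. If she also provides examples or missing tuples, the number of interactions does not depend on the number of rows. Projection is covered when examples come with witnesses. The output cannot in general be a bounded-width predicate over the original tables unless P = NP, and labels on complete tuples do not suffice to obtain our rewritings.

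Several questions remain open. We do not know whether the exponent of $m$ in the number of refusals must grow with $k$, or whether a polynomial-time strategy exists for bounded fractional hypertree width. Our analysis assumes a user who never errs, which is unrealistic in crowdsourcing. Finally, the rewriting is specific to the instance, and it would be useful to maintain it under updates with few further questions.
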